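# Outlier-Robust Estimation with Wrong Data Associations: Tractability, Minimally Tuned Algorithms, and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier-robust estimation is inapproximable in the worst case, and RANSAC takes time exponential in the dimension. Many outliers in robotics and vision, however, are wrong data associations between unrelated features. We prove that such outliers can be overcome in polynomial time, at any outlier rate and without an inlier threshold. The result covers all residuals that are norms of affine functions of the unknown. It needs no conditioning assumption on the geometry, only that wrong pairings typically have large residuals at the true solution.

Let $d$ be the dimension and $\alpha$ the inlier fraction. When correspondences are broken uniformly at random, $\tilde O(d/\alpha^2)$ measurements suffice, which is optimal up to a logarithmic factor. When the mismatched features follow arbitrary unknown distributions, $\tilde O(d^2/\alpha^2)$ suffice in a bounded scene. In both cases, one deterministic algorithm estimates the inlier fraction and fits almost all correct correspondences to within a constant multiple of their unknown noise level.

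## I. Introduction

A perception back-end receives putative correspondences $c_1,\dots,c_m$ and looks for an $x$ that makes the residuals $r(c_i,x)$ of the correct ones small. Two standard formulations are maximum consensus and truncated least squares (TLS):
$$
\max_x\ \#\{i: r(c_i,x)\le\epsilon\},\qquad \min_x\ \sum_i\min\{r^2(c_i,x),\epsilon^2\}.
$$

Antonante, Tzoumas, Yang, and Carlone [1] proved that outlier rejection under both formulations is inapproximable, even in quasi-polynomial time, under a standard complexity assumption. They also set a design goal: a general-purpose, scalable, deterministic estimator that needs neither an initial guess nor the threshold $\epsilon$. Their algorithms ADAPT and GNC, and the minimally tuned variants, tolerate 80–90% outliers in experiments, but have no recovery guarantee. RANSAC [2] has one, but with scalar residuals it needs about $\alpha^{-d}$ hypotheses.

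The worst-case theorem and the experiments concern different outliers. The former are engineered. In the registration and alignment experiments of [1], outliers are made by pairing features incorrectly. We ask whether the design goal can be met provably for randomly paired features, in every dimension and geometry.

**Contributions.** We answer affirmatively, through three contributions.

**1. Tractability.** Section III gives an estimator whose time and sample size are polynomial in $d$ and $1/\alpha$. The distributions of the inliers, of their noise, and of the mismatched features are all unknown. For uniform mismatches we prove a nearly matching lower bound on the sample size.

**2. Algorithms that cancel outliers.** Section IV presents two recursive least squares algorithms with weights of both signs. DECOY subtracts deliberately mismatched correspondences. SWAP compares two correspondences with the two obtained by exchanging their partners. This cancels the outliers without ever estimating their distribution.

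**3. Minimal tuning.** Section V selects the noise level and inlier fraction from the data. The user supplies only a target accuracy and the numerical precision.

**Novelty with respect to Previous Work.** To our knowledge, earlier polynomial-time recovery guarantees for a majority of outliers require a fixed dimension, a special problem, a well-behaved design, or corruptions that are additive and independent of the design. Our updates build on exponential weights and on unbiased risk estimates for noisy labels. Section VI credits these ideas and discusses the closest results.

## II. Estimation with Wrong Data Associations: Formulation

We use the following notation:

- $x^\circ\in\mathbb R^d$ is the true value of the unknown;
- $P[g]$ is the integral of a function $g$ against a measure $P$;
- $C$ denotes a sufficiently large universal constant.

### A. Residuals

A correspondence is a pair of features $c=(p,q)$. For any pairing, we can compute a matrix $B(c)=[-y(c)\ \ A(c)]$, which defines the residual
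$$
r(c,x)=\|A(c)x-y(c)\|=\|B(c)z\|,\qquad z=(1,x)\in\mathbb R^n,\quad n=d+1 .
$$
The constant coordinate of $z$ has index $0$.

This form includes:

- linear regression, where $r=|p^{\mathsf T}x-q|$;
- mesh registration, where $p$ is a point, $q$ is a point, line, or plane, and $x$ lists the entries of the rotation and translation;
- shape alignment, where $x$ lists the entries of the weak-perspective camera;
- any polynomial measurement equation, with its monomials as unknowns.

### B. Measurement Model

**Assumption 1 (Wrong Associations).** The measurements are independent draws from
$$
M=\alpha P+(1-\alpha)\,O,\qquad O=\mu'\otimes\nu',\qquad 0<\alpha\le\tfrac12 .
$$
Here $P$ is the law of a correct correspondence, and its marginals are $\mu$ and $\nu$. All of $\alpha,P,\mu',\nu'$ are unknown.

Thus the two features of an outlier are independent. We call the mismatches *uniform* if $\mu'=\mu$ and $\nu'=\nu$. In general, $\mu'$ and $\nu'$ are unrelated to $P$. This allows clutter, partial overlap, and an adversarial rule for deciding which correspondences to break.

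A *decoy* takes $p$ from one measurement and $q$ from another. Its law is
$$
Q=\alpha^2Q_{II}+\alpha(1-\alpha)(Q_{IO}+Q_{OI})+(1-\alpha)^2O,
$$
where $Q_{II}=\mu\otimes\nu$, $Q_{IO}=\mu\otimes\nu'$, and $Q_{OI}=\mu'\otimes\nu$. For uniform mismatches, all these laws coincide.

**Definition 2 (Separation).** The instance has *separation $\rho$ at level $\kappa$* if $r(c,x^\circ)\ge\rho$ with probability at least $1-\kappa$ under each of $Q_{II},Q_{IO},Q_{OI},O$.

Separation concerns the single point $x^\circ$. Other values of $x$ may fit any number of outliers.

**Assumption 3 (Precision).** An integer $b\ge\log_2m$ is given, with $\|x^\circ\|\le2^b$ and $\|B(c)\|_F\le2^b$ for all $c$.

The unknown *noise level* $\sigma$ is defined by
$$
\sigma^2=\max\{P[r^2(\cdot,x^\circ)],\,4^{-b}\}.
$$
Nothing else is assumed about the inlier noise. In particular, $x^\circ$ may be the least squares solution that one would obtain with the correct associations.

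## III. Tractability at Every Outlier Rate

**Theorem 4 (Tractability without a Threshold).** There is a deterministic algorithm that takes the measurements, $b$, and an accuracy $\kappa\in(0,1/500]$, and returns $(\hat x,\hat\tau,\hat\alpha)$ after $\mathrm{poly}(m,d,b,1/\kappa)$ arithmetic operations.

Let Assumptions 1 and 3 hold, with separation $\rho$ at level $\kappa$. Suppose that one of the following holds.

1. *Uniform mismatches.* The mismatches are uniform, and
$$
\sigma\le\frac{\kappa\rho}{6},\qquad m\ge\frac{C\,d\,b}{\alpha^2\kappa^2}.
$$
In this case set $\gamma=1$.

2. *Arbitrary mismatches.* We have $r(c,x^\circ)\le L$ almost surely under $P$ and $Q$, and with $\gamma=\rho/L$,
$$
\sigma\le\frac{\sqrt\alpha\,\kappa\gamma^4L}{400},\qquad m\ge\frac{C\,d^2\,b}{\alpha^2\kappa^2\gamma^8}.
$$

Then, with probability at least $0.99$,
$$
|\hat\alpha-\alpha|\le144\kappa\alpha,\qquad \hat\tau\le\frac{C\sigma}{\gamma^3\sqrt\kappa},\qquad P\big(r(\cdot,\hat x)\ge\hat\tau\big)\le432\kappa,
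\tag{1}
$$
and, simultaneously for all $\epsilon>0$,
$$
P\big[\min\{r^2(\cdot,\hat x),\epsilon^2\}\big]\le C\left(\sigma^2/\gamma^6+\kappa\epsilon^2\right).
\tag{2}
$$

The left side of (2) is the TLS cost on the *correct* correspondences. The right side depends on neither the dimension nor the outlier rate. In case 2, $L$ plays the role of the scene diameter, and $\gamma L$ is the amount by which a wrong match typically misses. The algorithm is not told $\alpha,\sigma,\rho,L$, or which case holds.

**Corollary 5 (Estimation Error).** Take $\kappa=1/2500$ in Theorem 4. Suppose also that $P(\|A(c)u\|\ge s\|u\|)\ge1/2$ for every $u$. Then, with probability at least $0.99$,
$$
\|\hat x-x^\circ\|\le C\sigma/(s\gamma^3).
$$
If $x^\circ$ lies in a closed set $\mathcal X$, such as the set of poses, projecting $\hat x$ onto $\mathcal X$ at most doubles this bound.

For fixed small $\kappa$, the sample size in case 1 is optimal up to the factor $b$.

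**Theorem 6 (Lower Bound).** Let $K=\lceil1/\kappa\rceil$, $\alpha\le1/2$, and $m\le d/(8K\alpha^2)$. For every estimator, regardless of its runtime or its knowledge of $\alpha$, there is a noiseless regression instance with uniform mismatches and separation $1$ at level $\kappa$ on which
$$
\mathbb E\,P\big(r(\cdot,\hat x)\ge1\big)\ge1/4 .
$$

**Remark (vs. Inapproximability).** Assumption 1 alone excludes no worst-case instance: let $p$ carry an entire linear equation, and let the residual ignore $q$. Re-pairing then leaves every inlier an inlier, so separation fails. This is why Theorem 4 is consistent with the hardness result of [1].

## IV. DECOY and SWAP Algorithms

Both algorithms produce a list of candidates, among which Section V chooses.

### A. Preliminaries on Signed Gaussian Updates

We maintain a Gaussian $\pi_t$ on $\mathbb R^k$, starting from $\pi_1=\mathcal N(0,2^{6b}I)$. Write $\langle f\rangle$ for the mean of $f$ under the current $\pi_t$.

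A polynomial $f_t$ of degree at most two is *admissible* if $|f_t|\le F$ for some sum $F$ of squares of affine functions with $\langle F\rangle\le1$. For $T\ge4bk$ steps, we update
$$
\pi_{t+1}\propto\pi_t\,e^{-\eta f_t},\qquad\eta=\tfrac12\sqrt{bk/T}.
\tag{3}
$$
This is a recursive least squares update in which weights may be negative.

For the analysis, fix $w^\circ\in\mathbb R^k$ with $\|w^\circ\|\le2^{3b}$. Write $\bar f$ for the mean of $f$ under $\pi^\circ=\mathcal N(w^\circ,2^{-20b}I)$. We call $\langle f\rangle-\bar f$ the *gain* of $f$.

**Lemma 7 (Bounded Total Gain).** For any adaptively chosen admissible $f_1,\dots,f_T$, every $\pi_t$ is a nondegenerate Gaussian, and
$$
\frac1T\sum_{t=1}^T\big(\langle f_t\rangle-\bar f_t\big)\le40\sqrt{bk/T}.
$$

We will design $f_t$ so that outliers cancel in the expected gain, while poorly fitted inliers increase it. Lemma 7 then forces the inliers to be fitted.

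**Gates.** A *gate* is a triple $(x,v,\tau)$ in which $\tau>0$ and the function $v$ satisfies $v(c)\ge r^2(c,x)$ for all $c$. Its loss is $g=\min\{1,v/\tau^2\}$, and its acceptance is $h=1-g$. Put
$$
\delta=24\kappa,\qquad Q^*=\alpha Q_{II}+Q_{IO}+Q_{OI}+O .
$$
Comparing coefficients gives $Q\le Q^*\le(2/\alpha)Q$. A gate is *good* if $P[g]\le\delta$ and $Q^*[h]\le\delta$.

**Guesses.** Unknown scales are guessed from $\mathcal G=\{2^j:|j|\le8b\}$. The inlier fraction is guessed from $\mathcal A=\{(1-\kappa)^j:j\ge0\}\cap[1/m,1]$.

### B. Gentle Start: DECOY

For uniform mismatches, $M-(1-\alpha)Q=\alpha P$. Subtracting decoys therefore removes the outliers in expectation. Write $R_c(x)=r^2(c,x)$.

> **Algorithm 1: DECOY.** *Input:* $\tau^2\in\mathcal G$ and $\alpha'\in[0,1]$. The Gaussian lives on $\mathbb R^d$.
>
> For $t=1,\dots,T$:
> 1. Output the gate $(x_t,v_t,\tau)$, where $x_t$ is the mean of $\pi_t$ and $v_t(c)=\langle R_c\rangle$.
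> 2. From three fresh measurements, form a measurement $c$ and an independent decoy $\tilde c$.
> 3. Apply (3) with
> $$f_t=\frac12\left(\frac{R_c}{\max\{\langle R_c\rangle,\tau^2\}}-(1-\alpha')\frac{R_{\tilde c}}{\max\{\langle R_{\tilde c}\rangle,\tau^2\}}\right).$$

Each $f_t$ is admissible, and Jensen's inequality gives $v_t(c)\ge r^2(c,x_t)$. The denominators give each measurement its own scale, which follows the current uncertainty. They play the role of the control parameter in GNC.

**Proposition 8 (DECOY).** Suppose the mismatches are uniform.

(a) If $\alpha'=\alpha$, then, with no separation assumption,
$$
\frac1T\sum_t\mathbb E\,P\big[\min\{r^2(\cdot,x_t),\tau^2\}\big]\le P[r^2(\cdot,x^\circ)]+4^{-b}+\frac{80\tau^2}{\alpha}\sqrt{\frac{bd}T}.
$$

(b) Assume case 1 of Theorem 4, and let $T=\lfloor m/160\rfloor$. For some guess in $\mathcal G\times\mathcal A$, with probability at least $1/2$, DECOY outputs a good gate with $\tau^2\le4\sigma^2/\kappa$.

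### C. Beyond Uniform Mismatches: SWAP

For arbitrary mismatches, $Q$ differs from $O$ by a term of order $\alpha$, which is as large as the signal. We therefore use a symmetry that holds for every product law: two outliers $(p,q),(p',q')$ have the same joint law as $(p,q'),(p',q)$.

To exploit it, we multiply the residuals of two measurements. The product is small when either one is an inlier, and its square is quadratic in $W=zz^{\mathsf T}$. For $W\in\mathbb R^{n\times n}$, define
$$
R_{c,c'}(W)=\|B(c)\,W\,B(c')^{\mathsf T}\|_F^2,\qquad N_{c'}(W)=\|e_0^{\mathsf T}W\,B(c')^{\mathsf T}\|^2 .
$$
At $W^\circ=z^\circ z^{\circ\mathsf T}$, these equal $r^2(c,x^\circ)\,r^2(c',x^\circ)$ and $r^2(c',x^\circ)$, respectively. We use the convention $0/0=0$.

> **Algorithm 2: SWAP.** *Input:* $L,\zeta^2,\theta\in\mathcal G$ with $\theta\le1$. Divide every $B(c)$ by $L$. The Gaussian lives on $\mathbb R^{n\times n}$.
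>
> For $t=1,\dots,T$:
> 1. From four fresh measurements, form $c=(p,q)$, $c'=(p',q')$, and an independent decoy $\tilde c$. Set
> $$D=R_{c,c'},\quad S=R_{(p,q'),(p',q)},\quad N=N_{c'},\quad U=R_{\tilde c,c'} .$$
> 2. Let $\Gamma=\langle W B(c')^{\mathsf T}B(c')W^{\mathsf T}\rangle$. If $\Gamma_{00}>0$, output the gate given by
> $$(1,x)=\frac{\Gamma e_0}{\Gamma_{00}},\qquad v(\cdot)=\frac{\operatorname{tr}\big(B(\cdot)\Gamma B(\cdot)^{\mathsf T}\big)}{\Gamma_{00}},\qquad\tau^2=\frac{\zeta^2}{\Gamma_{00}},$$
> multiplying $v$ and $\tau^2$ by $L^2$ to restore the units.
> 3. If $\max\{\langle D\rangle,\langle S\rangle\}>4$, let $f^0=F/\langle F\rangle$, where $F\in\{D,S\}$ has the larger mean. Otherwise let
> $$f^0=\frac{\langle S\rangle D-\langle D\rangle S}{\max\{\langle S\rangle\langle D\rangle,\ \zeta^2\langle S\rangle,\ \zeta^2\langle D\rangle\}} .$$
> 4. Apply (3) with $f_t=\frac14\big(f^0-\theta N/\langle N\rangle-\theta U/\langle U\rangle\big)$.

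**a) Rounding.** By Cauchy–Schwarz, $\Gamma e_0e_0^{\mathsf T}\Gamma\preceq\Gamma_{00}\Gamma$. Hence $r^2(\cdot,x)\le v(\cdot)$, and step 2 outputs a valid gate.

**b) Swap Update.** The first branch of step 3 keeps predictions within the scene. The second changes sign when $q$ and $q'$ are exchanged.

**c) Protection against Collapse.** The two negative terms in step 4 keep the Gaussian away from $W=0$, which would accept everything. The polynomial $f_t$ is admissible because it combines at most four nonnegative quadratics, each with mean at most $1/4$.

**Proposition 9 (SWAP).** Assume case 2 of Theorem 4, and let $T=\lfloor m/160\rfloor$. For some guess $(L,\zeta^2,\theta)$, with probability at least $1/4$, SWAP outputs a good gate with $\tau^2\le C\sigma^2/(\kappa\gamma^6)$.

## V. Minimally Tuned Selection: SWAP-MinT

Consensus grows with the threshold, so it cannot be used to choose the threshold. Instead we score a gate by its consensus *in excess of* its consensus on decoys. Among gates that reject most decoys, this score levels off near $\alpha$. We return the tightest gate that reaches that level.

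> **Algorithm 3: SWAP-MinT.** *Input:* the measurements, $b$, and $\kappa$.
> 1. Let $T=\lfloor m/160\rfloor$, and form 20 disjoint blocks of $4T$ measurements.
> 2. On each block, run DECOY and SWAP with all guesses, skipping an algorithm if $T<4bk$. Pool all the gates.
> 3. For each gate, compute the empirical mean $\hat M[h]$ on the unused measurements. Compute $\hat Q[h]$ on decoys formed from disjoint pairs of these measurements.
> 4. Discard the gates with $\hat Q[h]>2\delta$. Score the others by $\hat M[h]-\hat Q[h]$, and let $\hat\alpha$ be the largest score.
> 5. Among the gates with score at least $(1-9\delta)\hat\alpha$, take one with the smallest threshold. Return its estimate $\hat x$, its threshold $\hat\tau$, and $\hat\alpha$. If no gate qualifies, report failure.

**Proposition 10 (Selection).** Suppose the pool contains a good gate with threshold $\tau^*$, and every empirical mean in step 3 is within $\alpha\delta/2$ of its expectation. Then $|\hat\alpha-\alpha|\le6\delta\alpha$ and $\hat\tau\le\tau^*$, and the returned gate satisfies $P[g]\le18\delta$.

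## VI. Extended Literature Review

### A. Robotics and Computer Vision

**Heuristics and Global Solvers.** RANSAC [2], ADAPT [1], and GNC [3] are widely used heuristics. TEASER [4] exploits invariants specific to point-cloud registration. Carlone [5] gives recovery guarantees for convex relaxations, under conditions on the measurement matrices such as certifiable hypercontractivity or anti-concentration.

**Threshold Selection.** Comparing consensus with chance goes back to MINPRAN [6] and a-contrario methods [7]. See [8] for recent threshold-free scoring. These methods score hypotheses, but do not remove the exponential cost of generating them.

### B. Statistics and Learning

**A Majority of Outliers.** D'Orsi, Novikov, and Steurer [9] obtain the sample size $d/\alpha^2$ for errors symmetric about the truth and well-spread designs. Compton and Schramm [10] study unknown heteroskedastic noise. Diakonikolas et al. [11] allow any bounded design, with additive corruptions independent of it. A wrong association fits none of these models, since its error $q'-p^{\mathsf T}x^\circ$ depends on $p$ and is not centered.

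Regression with Massart noise [12] allows general designs, but needs a majority of inliers. List-decodable regression [13] allows arbitrary outliers, but needs certifiable anti-concentration and time $d^{\mathrm{poly}(1/\alpha)}$.

**Mismatched Data.** Lahiri and Larsen [14] debias least squares using known linkage probabilities. At a fixed sample size, the error of that estimator does not vanish with the inlier noise. Slawski and Ben-David [15] treat sparse mismatches with Gaussian designs.

**Origins of the Techniques.** Subtracting a known mixture component is standard in learning with noisy labels [16], [17]. For uniform mismatches with known $\alpha$, it simulates statistical queries to $P$. Noise-tolerant linear programming [18] should therefore already give some polynomial bound in that case for bounded noise, and we do not claim that fact as new. Our contributions are the nearly optimal sample size, the removal of tuning, and the case of unknown $\mu',\nu'$, where this simulation is unavailable.

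Lemma 7 is the usual exponential-weights argument [19], with a normalization reminiscent of Tyler's estimator [20]. Multiplying residuals is an idea of generalized PCA [21]. Exchanging partners to eliminate a nuisance distribution appears in pairwise pseudolikelihood [22]. Our estimate of $\alpha$ is a form of mixture proportion estimation [23].

## VII. Conclusion

We proved that random wrong associations, unlike worst-case outliers, can be overcome in time polynomial in the dimension and the inverse inlier fraction. The algorithm is deterministic and needs no initial guess, minimal solver, or inlier threshold. Whether arbitrary mismatches can be handled with a number of measurements nearly linear in $d$ remains open.

## Appendix 1. Limitations

**Correlated Mismatches.** Repetitive structure can make the two features of an outlier dependent. Assumption 1 excludes this.

**Redundancy.** The theorem needs many more measurements than unknowns, so it does not apply to sparse pose graphs.

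**Constants.** The constants are large, and the exponents in case 2 are not claimed to be optimal. We count exact arithmetic operations and report no experiments.

## Appendix 2. Proof of Lemma 7

Let $F$ witness the admissibility of $f_t$. Write $F=\sum_j\lambda_j\ell_j^2$, with $\ell_j$ affine, $\langle\ell_j^2\rangle=1$, $\lambda_j\ge0$, and $\sum_j\lambda_j\le1$. If $\ell\sim\mathcal N(a,s^2)$ with $a^2+s^2=1$, then
$$
\mathbb E\,e^{\ell^2/4}=(1-s^2/2)^{-1/2}\,e^{a^2/(4-2s^2)}\le\sqrt{2e}.
$$
By convexity, $\langle e^{F/4}\rangle\le\sqrt{2e}$.

Since $\eta\le1/4$, the exponential series gives $e^{-\eta f_t}\le1-\eta f_t+16\eta^2e^{F/4}$. Hence $Z_t=\langle e^{-\eta f_t}\rangle$ is finite, and
$$
\ln Z_t\le-\eta\langle f_t\rangle+40\eta^2 .
$$
An integrable exponential of a quadratic polynomial is proportional to a nondegenerate Gaussian density. So $\pi_{t+1}$ is such a Gaussian, and
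$$
\mathrm{KL}(\pi^\circ\|\pi_{t+1})-\mathrm{KL}(\pi^\circ\|\pi_t)=\eta\bar f_t+\ln Z_t\le-\eta\big(\langle f_t\rangle-\bar f_t\big)+40\eta^2 .
$$
The divergence is nonnegative, and initially
$$
\mathrm{KL}(\pi^\circ\|\pi_1)\le\tfrac12\big(k\ln2^{26b}+1\big)\le10bk .
$$
Summing over $t$ bounds the average gain by $10bk/(\eta T)+40\eta=40\sqrt{bk/T}$. ∎

## Appendix 3. Proof of Proposition 8

Take $w^\circ=x^\circ$. Then
$$
r^2(c,x^\circ)\le\bar R_c\le r^2(c,x^\circ)+4^{-b}.
$$
Let $g_t$ be the loss of the $t$-th gate, and let $u_t(c)=\bar R_c/\max\{v_t(c),\tau^2\}$. The gain of $f_t$ is
$$
\tfrac12\big[(g_t-u_t)(c)-(1-\alpha')(g_t-u_t)(\tilde c)\big].
$$
Suppose $\alpha'=(1-\theta)\alpha$ with $\theta\ge0$. Then $M-(1-\alpha')Q=\alpha(P-\theta Q)$. Conditionally on the past, the expected gain is therefore
$$
\frac\alpha2\big(P[g_t-u_t]-\theta Q[g_t-u_t]\big)\ge\frac\alpha2\Big(P[g_t]+\theta Q[u_t]-\frac{P[\bar R]}{\tau^2}-\theta\Big).
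$$
Lemma 7 gives
$$
\frac1T\sum_t\mathbb E\big(P[g_t]+\theta Q[u_t]\big)\le\frac{P[\bar R]}{\tau^2}+\theta+\frac{80}\alpha\sqrt{\frac{bd}T}.
\tag{4}
$$

*Part (a).* Set $\theta=0$, and use $\min\{r^2(\cdot,x_t),\tau^2\}\le\tau^2g_t$.

*Part (b).* All residuals at $x^\circ$ are at most $2^{2b+1}$, so $2^{-b}\le\sigma\le\kappa\,2^{2b}$. Also, $\alpha\ge2/m$. The grids therefore contain guesses with
$$
\theta\in[\kappa,2\kappa],\qquad\tau^2\in[2\sigma^2/\kappa,\ 4\sigma^2/\kappa].
$$
We have $P[\bar R]\le2\sigma^2$, and the bound on $m$ makes the last term of (4) at most $\kappa$. So the right side of (4) is at most $4\kappa$.

By Markov's inequality, with probability at least $1/2$ some $t$ satisfies
$$
P[g_t]\le8\kappa,\qquad Q[u_t]\le8 .
$$
If $h_t(c)>0$ and $r(c,x^\circ)\ge\rho$, then $u_t(c)\ge\rho^2/\tau^2$. Since $\rho\ge6\sigma/\kappa$, it follows that
$$
Q[h_t]\le\kappa+8\tau^2/\rho^2\le2\kappa .
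$$
For uniform mismatches, $Q^*\le4Q$. Hence $Q^*[h_t]\le8\kappa$, and the gate is good. ∎

## Appendix 4. Proof of Proposition 9

### A. Normalization and Guesses

We may assume $L\le2^{2b+1}$, because lowering $L$ to this value weakens the hypotheses and strengthens the conclusion. Also $L\ge\rho\ge\sigma\ge2^{-b}$.

Round $L$ up to a power of two and use it as the guess. This decreases $\gamma$ by a factor of at most two. In the rescaled units,
$$
L=1,\qquad\rho=\gamma,\qquad\|B(c)\|_F\le2^{2b},\qquad2^{-3b-1}\le\sigma\le\sqrt\alpha\,\kappa\gamma^4/25 .
$$

Take $w^\circ=W^\circ$, whose norm is at most $1+4^b\le2^{3b}$. Each of $\bar D,\bar S,\bar N,\bar U$ exceeds the corresponding value at $W^\circ$ by an amount between $0$ and $2^{-20b}2^{8b}\le\sigma^2$. In particular, $\bar D,\bar S\le2$ almost surely.

Put $\theta_0=\alpha\kappa\gamma^4/8$. The bound on $m$ ensures
$$
160\sqrt{bn^2/T}\le\theta_0 .
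\tag{5}
$$
Choose powers of two
$$
\theta\in[\theta_0/2,\ \theta_0],\qquad\zeta^2\in\left[\frac{32\sigma^2}{\kappa\gamma^4},\ \frac{64\sigma^2}{\kappa\gamma^4}\right].
$$
Both belong to $\mathcal G$, by (5) and the bounds on $\sigma$. Moreover, $\zeta^2\le4$ and $4\alpha\sigma^2/\zeta^2\le\theta_0$.

### B. Expected Gain of One Step

Condition on the past, and put $G=\min\{1,\langle D\rangle/\zeta^2\}$. We claim that, almost surely,
$$
\langle f^0\rangle-\overline{f^0}\ \ge\ \tfrac14\bar S\,G-\bar D/\zeta^2 .
\tag{6}
$$

In the first branch, the gain is at least $1-2/4=1/2$, and $\bar SG/4\le1/2$.

In the second branch, $\langle f^0\rangle=0$. The coefficient of $D$ is at most $1/\zeta^2$. Since $\langle S\rangle\le4$ and $\zeta^2\le4$, the denominator of $f^0$ is at most $4\max\{\langle D\rangle,\zeta^2\}$. So the coefficient of $-S$ is at least $G/4$. This proves (6).

We now distinguish the latent types of $c$ and $c'$.

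*a) Both are outliers.* Exchanging $q$ and $q'$ preserves their joint law and exchanges $D$ and $S$. It preserves the choice of branch, and negates $f^0$ in the second branch. The gain in that branch is bounded by $2/\zeta^2$ in absolute value, so it contributes zero in expectation. The first branch has positive gain. The total contribution of this case is nonnegative.

*b) At least one is an inlier.* We apply (6). Residuals at $x^\circ$ are at most $1$, so
$$
\mathbb E[\bar D\,;\ c\text{ is an inlier}]\le2\alpha\sigma^2,
$$
and likewise for $c'$. The negative term of (6) thus contributes at least $-4\alpha\sigma^2/\zeta^2\ge-\theta_0$.

We keep the nonnegative term only when $c$ is an inlier and $c'$ is an outlier, which has probability at least $\alpha/2$. In that event, $(p,q')\sim Q_{IO}$ and $(p',q)\sim Q_{OI}$. By separation, $\bar S\ge\gamma^4$ except with probability $2\kappa$. The nonnegative term therefore contributes at least
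$$
\frac{\alpha\gamma^4}8\big((P\otimes O)[G]-2\kappa\big)=\theta_0\left(\frac{(P\otimes O)[G]}\kappa-2\right).
$$

*c) The protective terms.* Their combined gain is at least
$$
\theta\big(\bar N/\langle N\rangle+\bar U/\langle U\rangle-2\big).
$$
Both ratios are nonnegative, and the law of $c'$ satisfies $M\ge O/2$.

To combine these bounds, define for fixed $c'$
$$
Y_t(c')=\frac{P[G]}\kappa+\frac14\left(\frac{\bar N}{\langle N\rangle}+Q\!\left[\frac{\bar U}{\langle U\rangle}\right]\right),
$$
where $P$ integrates over $c$ and $Q$ over $\tilde c$. Adding a)–c) and using $\theta_0/2\le\theta\le\theta_0$, we obtain
$$
4\,\mathbb E\big[\langle f_t\rangle-\bar f_t\mid\text{past}\big]\ge\theta_0\big(O[Y_t]-5\big).
$$
Lemma 7 with $k=n^2$, together with (5), now gives
$$
\frac1T\sum_t\mathbb E\,O[Y_t]\le6 .
\tag{7}
$$

### C. Extracting a Good Gate

For the analysis, choose $t$ uniformly at random. The partner $c'$ drawn at step $t$ is independent of $\pi_t$, and it is an outlier with probability at least $1/2$.

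Given that it is an outlier, (7) shows that $Y_t(c')\le24$ with probability at least $3/4$. Separation shows that $r(c',x^\circ)\ge\gamma$ with probability at least $3/4$. Overall, both inequalities hold with probability at least $1/4$. Assume that they do.

Then $\bar N\ge\gamma^2$ and $\bar N/\langle N\rangle\le96$, so $\Gamma_{00}=\langle N\rangle\ge\gamma^2/96$. The gate of step $t$ therefore has
$$
\tau^2\le\frac{96\zeta^2}{\gamma^2}\le\frac{6144\,\sigma^2}{\kappa\gamma^6}.
$$
Its loss at $c$ is exactly $G$, so $P[g]\le24\kappa$.

It remains to bound the acceptance. If $h(\tilde c)>0$ and $r(\tilde c,x^\circ)\ge\gamma$, then $\langle U\rangle<\zeta^2$ and $\bar U\ge\gamma^4$. Since $Q[\bar U/\langle U\rangle]\le96$, such decoys have $Q$-probability at most $96\zeta^2/\gamma^4$. Using $Q^*\le(2/\alpha)Q$ and separation,
$$
Q^*[h]\le4\kappa+\frac{192\,\zeta^2}{\alpha\gamma^4}\le4\kappa+\frac{12288\,\sigma^2}{\alpha\kappa\gamma^8}\le24\kappa .
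$$
The gate is good. Restoring the units and the original $\gamma$ changes only the constant in the bound on $\tau^2$. ∎

## Appendix 5. Proofs of Proposition 10, Theorem 4, and Corollary 5

### A. Proof of Proposition 10

Expanding $M$ and $Q$ gives
$$
M[h]-Q[h]=\alpha\Big(P[h]-\alpha Q_{II}[h]-(1-\alpha)\big(Q_{IO}[h]+Q_{OI}[h]-O[h]\big)\Big).
\tag{8}
$$
Every score is within $\alpha\delta$ of (8).

A good gate has $Q[h]\le\delta$, so it is not discarded. By (8), its score is at least $\alpha(1-3\delta)$.

Any gate that is not discarded has $Q[h]\le9\delta/4$. Hence
$$
(1-\alpha)\,O[h]\le Q[h]/(1-\alpha)\le9\delta/2 .
$$
By (8), its score is at most $\alpha(P[h]+6\delta)$. Together, these bounds give
$$
\alpha(1-3\delta)\le\hat\alpha\le\alpha(1+6\delta).
$$

We have $\delta<1/9$ and $(1-9\delta)(1+6\delta)\le1-3\delta$. So the good gate qualifies in step 5, and $\hat\tau\le\tau^*$. The returned gate satisfies
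$$
P[h]+6\delta\ge(1-9\delta)(1-3\delta)\ge1-12\delta,
$$
which gives $P[g]\le18\delta$. ∎

### B. Proof of Theorem 4

The 20 blocks are independent. By Proposition 8(b) or Proposition 9, the pool contains a good gate with $\tau^{*2}\le C\sigma^2/(\kappa\gamma^6)$, except with probability $(3/4)^{20}<0.004$.

Under the hypotheses, $1/\kappa\le m\le2^b$, so the pool has $2^{O(b)}$ gates. It is independent of the unused measurements. Each empirical mean averages at least $m/5$ independent values in $[0,1]$. By Hoeffding's inequality and a union bound, all these means are within $\alpha\delta/2$ of their expectations, except with probability
$$
2^{O(b)}e^{-m\alpha^2\delta^2/10}\le0.006 .
$$

Proposition 10 now gives (1), because $\delta=24\kappa$ and $g(c)=1$ whenever $r(c,\hat x)\ge\hat\tau$. It also gives (2), because
$$
\min\{r^2(\cdot,\hat x),\epsilon^2\}\le\max\{\hat\tau^2,\epsilon^2\}\,g .
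$$

Finally, there are $O(b^3+b\log m/\kappa)$ runs of at most $m$ steps. Each step manipulates matrices of order at most $n^2$, and each gate is evaluated $O(m)$ times. The operation count is therefore polynomial. ∎

### C. Proof of Corollary 5

By (1), $P(r(\cdot,\hat x)\ge\hat\tau)<1/5$. By Markov's inequality, $P(r(\cdot,x^\circ)\ge3\sigma)\le1/9$. Since $1/5+1/9<1/2$, some $c$ avoids both events and satisfies
$$
s\|\hat x-x^\circ\|\le\|A(c)(\hat x-x^\circ)\|\le\hat\tau+3\sigma .
$$
The claim about projection follows from the triangle inequality. ∎

## Appendix 6. Proof of Theorem 6

Draw $x^\circ$ uniformly from $\{\pm1\}^d$. Let $p=u\,e_j$, where $j$ is uniform on $\{1,\dots,d\}$ and $u$ is independent and uniform on $\{\pm1,\dots,\pm K\}$. The correct partner is $q=u\,x^\circ_j$, and the residual is $|p^{\mathsf T}x-q|$.

The marginal of $q$ is uniform on $\{\pm1,\dots,\pm K\}$, whatever $x^\circ$ is. A wrong pairing thus has residual at least $1$ with probability $1-1/(2K)\ge1-\kappa$.

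Given $p$, each incorrect value of $q$ is observed with probability $w=(1-\alpha)/(2K)$, and the correct value with probability $\alpha+w$. Flipping one coordinate of $x^\circ$ changes the law of the $m$ measurements by a Kullback–Leibler divergence of
$$
\frac{m\alpha}d\ln\Big(1+\frac\alpha w\Big)\le\frac{4K\alpha^2m}d\le\frac12 .
$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Hence, for every $j$, any estimator has $\hat x_jx^\circ_j\le0$ with probability at least $1/4$. In that event, every correct correspondence with index $j$ has residual at least $1$. Averaging over $j$ and $x^\circ$ completes the proof. ∎
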